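# Zone Tariff Design in Public Transport: One Reduction for All Four Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zone tariff, the fare of a journey is determined by the number of zones it traverses. The zone tariff design problem asks for zones and prices that minimize the total absolute deviation from given reference prices. Schöbel and Urban showed that it is NP-complete for arbitrary zones, even with two zones, and for connected zones, even on trees. They used two separate reductions. We derive both theorems from one short reduction from Vertex Cover, with a star network, one passenger per origin-destination pair and reference prices 1 and 2. The hardness proof covers multiple and single counting, with or without the no-elongation and no-stopover properties. We prove membership in NP when these properties are imposed through the usual inequalities on the prices, and we also discuss imposing them path by path.

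**Keywords:** public transport, fare planning, zone tariff, complexity, vertex cover

## 1 Introduction

### 1.1 Zone Tariffs

An operator who introduces a zone tariff has to group the stations into zones and to set a price for each number of traversed zones. A zone may be counted whenever it is entered (*multiple counting*) or once per journey (*single counting*). The zones may be *arbitrary*, or they may have to be *connected*. This gives four variants of the design problem. In each of them, one may also demand that passengers cannot save money by buying a longer ticket (*no-elongation property*) or by splitting a ticket (*no-stopover property*).

The aim is to stay close to reference prices, such as the fares of a previous tariff. Since the prices are part of the solution, a hardness proof has to cope with every possible price function. We show that a local argument suffices for this.

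### 1.2 Literature Review

**Deviation from Reference Prices.** In [HS04], NP-hardness is shown for minimizing the maximum deviation. The sum of absolute deviations is treated by Schöbel and Urban [SU25]. For arbitrary zones, [SU25, Thm. 26] reduces from Bipartite Subgraph and fixes the prices by attaching a triangle with a large number of passengers. For connected zones, [SU25, Thm. 27] reduces from Multicut on stars. There, the bound on the number of zones encodes the size of the multicut, and an attached path fixes the prices by a pigeonhole argument. We know of no other proofs of these two theorems.

**Revenue Maximization.** Hardness of zone design with a revenue objective is shown in [OB17], where Multicut is used as well. For a given price function and no bound on the number of zones, [HKP+25] proves that revenue maximization is APX-hard on stars and strongly NP-hard on paths.

**Vertex Covers and Stars.** The vertices of a graph can be represented by the leaves of a star, and its edges by paths between leaves. This is how [GVY97] shows that Multicut is hard on stars.

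### 1.3 Our Contribution

We prove [SU25, Thms. 26 and 27] with a single construction (Theorem 5). Each vertex of a graph receives its own group of passengers. Whatever the zones and prices are, the vertices whose group has a total deviation of at least 1 form a vertex cover. Hence the prices never have to be determined. The argument needs no large weights and no counting of the zones in the partition, and it is the same for all four variants. For arbitrary zones, it gives hardness with two zones and on a star simultaneously.

Several ingredients are borrowed. The star encoding is that of [GVY97]. The price list $(1,2,2)$ and the inequality $|1-p|+|2-p|\ge 1$ occur in the proofs of [SU25]. The three-station pattern that we repeat for each vertex appears in [SU25, Fig. 2], where it illustrates that fewer zones can be better. What we add is the use of this pattern to charge the deviation vertex by vertex.

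Section 2 fixes the model. Section 3 contains the proof and its consequences. Section 4, on which the proof does not depend, compares two ways of requiring the two properties. Section 5 concludes.

## 2 General Problem Description

We use the model of [SU25]. A *public transport network* (PTN) is a connected, simple, undirected graph $G=(V,E)$ whose nodes are called stations. Paths are written as sequences of stations and may repeat stations and edges. A *zone partition* $\mathcal Z$ is a partition of $V$. A zone is *connected* if it induces a connected subgraph.

The *zone count* $\sigma(W)$ of a path $W$ is defined as follows.

- **Multiple counting:** $\sigma(W)$ is one plus the number of steps of $W$ that lead from one zone to another.
- **Single counting:** $\sigma(W)$ is the number of zones containing a station of $W$.

Given a *price function* $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$, the fare of $W$ is $\pi(W):=P(\sigma(W))$.

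**Definition 1** (Zone tariff design problem, decision version [SU25]). An instance consists of a PTN, a set $D$ of ordered pairs of distinct stations (*OD pairs*), and bounds $N\in\mathbb N_{\ge1}$ and $J\ge0$. Each $d\in D$ has a path $W_d$, a reference price $r_d\ge0$ and $t_d\in\mathbb N_{\ge1}$ passengers. All input numbers are rational. The question is whether some zone partition with at most $N$ zones and some price function satisfy
$$\sum_{d\in D}t_d\,\bigl|r_d-P(\sigma(W_d))\bigr|\le J .$$

The variants are called ZD-MA, ZD-SA, ZD-MC and ZD-SC. Here M and S stand for multiple and single counting, and A and C for arbitrary and connected zones.

**Definition 2** (No-elongation and no-stopover property [SU22]). The fares $\pi$ have

1. the *no-elongation property* if $\pi(v_1,\dots,v_{n-1})\le\pi(v_1,\dots,v_n)$ for every path with $n\ge2$,
2. the *no-stopover property* if $\pi(v_1,\dots,v_n)\le\pi(v_1,\dots,v_s)+\pi(v_s,\dots,v_n)$ for every path and all $1<s<n$.

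The models and algorithms of [SU25] impose these properties through the respective conditions
$$P(k)\le P(k+1)\quad\text{for all }k, \tag{1}$$
$$P(k)\le P(i)+P(j)\quad\text{for all } k \text{ and } i,j\le k\text{ with }\begin{cases}i+j=k+1&\text{(multiple counting)},\\ i+j\ge k+1&\text{(single counting)}.\end{cases} \tag{2}$$
These conditions imply the properties. Indeed, extending a path never lowers its zone count, and splitting a path with zone count $k$ gives zone counts $i,j$ as in (2).

**Remark 3.** A property can thus be required in *price form*, by (1) or (2), or in *path form*, by Definition 2. Following [SU25, Rem. 15], we use the price form unless stated otherwise. Our hardness proof is valid for both forms. The distinction matters only for membership in NP (see Section 4).

## 3 Complexity

Membership in NP is stated without proof in [SU25]. We include the routine argument.

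**Lemma 4.** *All four variants are in NP, whichever of the two properties are required in price form.*

*Proof.* Every non-negative list $P(1),\dots,P(K)$ that satisfies the required inequalities with arguments at most $K$ extends to a feasible price function. If (1) is not required, set $P(k):=0$ for $k>K$. Otherwise set $P(k):=P(K)$ for $k>K$. In the latter case, (2) is clear for $k>K$ if $\max\{i,j\}\ge K$, and for $i,j<K$ it follows from $P(K)\le P(i)+P(K+1-i)\le P(i)+P(j)$.

Now take the zone partition as the certificate, check that it is feasible, and let $K:=\max_{d}\sigma(W_d)$. Finding the best list $P(1),\dots,P(K)$ is a linear program of polynomial size, with auxiliary variables $y_d\ge\pm(r_d-P(\sigma(W_d)))$. It can therefore be solved in polynomial time [Kha79]. ∎

The next theorem contains [SU25, Thms. 26 and 27].

**Theorem 5.** *Each of ZD-MA, ZD-SA, ZD-MC and ZD-SC is NP-complete*

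- *whichever of the two properties are required in price form,*
- *even if the PTN is a star and $t_d=1$, $r_d\in\{1,2\}$ for all $d\in D$,*
- *and, for ZD-MA and ZD-SA, even if in addition $N=2$.*

*The same instances are NP-hard if the properties are required in path form.*

*Proof.* By Lemma 4, only hardness remains to be shown. We reduce from Vertex Cover, which is NP-complete [Kar72].

**Instance:** a graph $H=(U,F)$ and an integer $Q\ge0$.
**Question:** Is there a set $C\subseteq U$ with $|C|\le Q$ that contains an end of every edge?

Let $U'=\{u':u\in U\}$ be a disjoint copy of $U$. The PTN is the star with center $c$ and leaves $U\cup U'$. Each $u\in U$ receives the group of OD pairs
$$D_u:=\{\underbrace{(u,c)}_{r_d=1}\}\ \cup\ \underbrace{\{(u',c),\,(u,u')\}\cup\{(u,w):\{u,w\}\in F\}}_{r_d=2}.$$
The groups are disjoint because all pairs of $D_u$ start in $u$ or $u'$. Let $D$ be their union. Every OD pair has one passenger, who takes the shortest path. Set $J:=Q$, and set $N:=2$ for arbitrary zones and $N:=|V|$ for connected zones.

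Given a zone partition, call a leaf *inner* if it lies in the zone of $c$, and *outer* otherwise. With either way of counting, an OD pair has zone count 1 if it contains no outer leaf, 2 if it contains exactly one, and at least 2 if it contains two.

*From a cover to a tariff.* Let $C$ be a vertex cover with $|C|\le Q$. Take $\{c\}\cup(U\setminus C)$ as one zone. The remaining leaves $C\cup U'$ form a second zone if zones are arbitrary, and singleton zones if zones must be connected. Let
$$P^*(1):=1,\qquad P^*(k):=2\quad\text{for }k\ge2 .$$
This function satisfies (1) and (2), so both properties hold in both forms. Every OD pair with reference price 2 contains an outer leaf and pays 2. The pair $(u,c)$ pays 2 if $u\in C$, and 1 otherwise. Hence the objective value is $|C|\le J$.

*From a tariff to a cover.* Consider any zone partition and any price function with objective value at most $J$. Let
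$$C:=\Bigl\{u\in U:\ \sum_{d\in D_u}\bigl|r_d-P(\sigma(W_d))\bigr|\ge1\Bigr\}.$$
Then $|C|\le J=Q$. Equal zone counts give equal fares, and $|1-p|+|2-p|\ge1$ for all $p\in\mathbb R$. Therefore:
$$\text{if }u\notin C,\text{ then no other pair in }D_u\text{ has the same zone count as }(u,c). \tag{3}$$

It follows that every $u\in U\setminus C$ is inner. Otherwise $(u,c)$ would have zone count 2, and so would $(u',c)$ if $u'$ is outer, or $(u,u')$ if $u'$ is inner.

Now suppose that an edge $\{u,w\}\in F$ has no end in $C$. Then $u$ and $w$ are inner, so $(u,c)$ and $(u,w)$ both have zone count 1. This contradicts (3). Hence $C$ is a vertex cover. ∎

**The Zone-Partition Subproblem.** In this subproblem, a feasible price list is given and only the zones are chosen. The following statement contains [SU25, Cors. 28 and 29].

**Corollary 6.** *For all four variants, the zone-partition subproblem is NP-complete under the restrictions of Theorem 5, even for the price function $P^*$.*

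*Proof.* A zone partition is a certificate. In the proof of Theorem 5, the first direction uses $P^*$ and the second holds for every price function. ∎

**Two Connected Zones.** One extra station makes the second zone connected.

**Corollary 7.** *ZD-MC and ZD-SC are NP-complete for $N=2$ on complete bipartite graphs $K_{2,n}$, whichever of the two properties are required in price form.*

*Proof.* Add a station $h$ adjacent to all leaves of the star, and keep the OD pairs and their paths. In the first direction, use the connected zones $\{c\}\cup(U\setminus C)$ and $\{h\}\cup C\cup U'$. The second direction is unchanged. ∎

**Remark 8.** The optimal value of our instance equals the minimum size of a vertex cover of $H$. The Multicut reduction of [SU25] has a different by-product, which is not part of the theorem stated there and which we do not recover: for connected zones, it works with $J=0$.

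## 4 The Properties in Path Form

Theorem 5 gives hardness for both forms. Here we examine membership in NP for the path form. With one exception, the two forms define the same problem.

**Lemma 9.** *The path form and the price form have the same yes-instances if multiple counting is used, if the no-stopover property is not required, or if the PTN is a star. In these cases, the NP-completeness in Theorem 5 also holds for the path form.*

*Proof.* Let $\mathcal Z,P$ satisfy the required properties in path form, and let $L:=|\mathcal Z|$. We need a price function that gives the same fares and satisfies the price form. If $L=1$, take the constant function $P(1)$. So let $L\ge2$. Note that (2) is trivial if $i=1$ or $j=1$.

With multiple counting, traveling back and forth along an edge between two zones yields all remaining required inequalities.

With single counting, only $P(1),\dots,P(L)$ occur as fares. If the no-elongation property is required, the initial segments of a path through all stations yield (1) for $k<L$. If the no-stopover property is required, the PTN is a star by assumption. Given $2\le i,j\le k\le L$ with $i+j\ge k+1$, choose sets of $i$ and $j$ zones that both contain the zone of the center and together comprise $k$ zones. Visiting these sets in two consecutive round trips from the center yields (2). Finally, extend $P(1),\dots,P(L)$ as in Lemma 4. ∎

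In the remaining case, the problem on general PTNs is not in NP unless NP = coNP. The convention of Remark 3 is therefore needed there.

**Theorem 10.** *If the no-stopover property is required in path form, then ZD-SA and ZD-SC are coNP-hard on general PTNs with paths $W_d$ that may repeat stations. This holds with or without the no-elongation property.*

*Proof.* Let $H=(U,F)$ and $Q\le|U|$ be an instance of Vertex Cover. By adding isolated edges and raising $Q$ by one for each, we may assume that $H$ has edges in two different components.

We first construct a graph $G'$, in the spirit of the hardness proofs for connected partitions in [DF85]. Let $\ell:=|U|+1$ and $m:=\ell|F|+Q+1$. The graph consists of

- the nodes of $U$ and a node $h$ adjacent to all of them,
- for each $f\in F$, a chain $R_f$ of $\ell$ nodes whose first node is adjacent to both ends of $f$,
- a chain $R$ of $m-1-(|U|-Q)$ nodes whose first node is adjacent to $h$.

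It has $n:=2m-1$ nodes. A *halving* is a pair $A,B$ of connected sets of $m$ nodes each that together contain all nodes. We claim that a halving exists if and only if $H$ has a vertex cover of size at most $Q$.

Given a cover $C$, enlarged to size exactly $Q$, take $A=\{h\}\cup C\cup\bigcup_fR_f$ and $B=\{h\}\cup(U\setminus C)\cup R$. Conversely, let $A,B$ be a halving. All chains have fewer than $m$ nodes. So if $A$ or $B$ contains the last node of a chain, it contains the whole chain and a node to which the chain is attached. Say that $B$ contains the last node of $R$. Then $B$ has only $|U|-Q<\ell$ nodes outside $R\cup\{h\}$. Thus $A$ contains every $R_f$, and $A\cap U$ is a vertex cover. Since $H$ has edges in two components, $A$ also contains $h$. Hence $|A\cap U|\le Q$, which proves the claim.

Next, number the nodes of $G'$ as $v_1,\dots,v_n$ so that every initial segment is connected. The PTN is $G'$ with a new station $v_0$ attached to $v_1$. For $k=1,\dots,n$, the OD pair $(v_0,v_k)$ has one passenger, a path of length $O(n)$ visiting exactly the stations $v_0,\dots,v_k$, and the reference price
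$$p_k:=\begin{cases}k&\text{if }k\le m,\\ k+1&\text{if }m<k<n,\\ n+2&\text{if }k=n.\end{cases}$$
Set $N:=n$ and $J:=0$.

The prices $p_k$ are distinct, so in any solution the $n$ paths have distinct zone counts. These counts are non-decreasing in $k$ and at most $n$, so the $k$-th count is $k$. This forces the zones $\{v_0,v_1\},\{v_2\},\dots,\{v_n\}$ and the prices $P(k)=p_k$ for $k\le n$. The forced tariff has objective value 0, connected zones and the no-elongation property. It remains to decide whether it has the no-stopover property.

Identify the zones with the nodes of $G'$. The two parts of a split path visit intersecting connected sets, say of sizes $i$ and $j$, whose union has size $k\le i+j-1$. If $k<n$, then $p_k\le k+1\le p_i+p_j$. If $k=n$, then $p_i+p_j\ge i+j\ge 2m$, and $p_n=2m+1$ exceeds $p_i+p_j$ exactly if $i=j=m$. So every violation yields a halving. Conversely, the two sets of a halving share a node, and two consecutive round trips from this node, one through each set, yield a violation.

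Hence the instance has a solution if and only if $H$ has no vertex cover of size at most $Q$. ∎

## 5 Conclusion and Further Research

One reduction from Vertex Cover shows that all four variants of the zone tariff design problem are NP-hard on stars, with free prices or with given prices. The objective value splits into one contribution per vertex, and the cover can be read off from these contributions without knowing the prices.

The construction relies on a station of high degree. It would be interesting to know whether a similarly short argument applies to a single line, where the revenue problem is known to be hard [HKP+25].
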